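# Eigenvalue embedding of undamped piezoelectric structure systems by passive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which eigenvalues a passive electrical network can give to an undamped piezoelectric structure with distinct natural frequencies, while the remaining eigenpairs stay unchanged. If enough auxiliary eigenvalues are allowed, any stable eigenvalues can replace those of the electrically coupled modes. Under weak coupling, the attainable spectra are characterized by an explicit norm inequality, up to a factor $1\pm\varepsilon$ and a fixed list of auxiliary eigenvalues. This gives the exact trade-off between modal damping ratios in the weak-coupling limit. In particular, a network that adds $2N$ eigenvalues can give a mode with coupling factor $k$ the damping ratio $\frac k2\cot\frac{\pi}{2N+2}$, to leading order in $k$, and no more. Networks attaining these limits are given in closed form.

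## 1. Introduction

Piezoelectric transducers are widely used to suppress vibration. After finite element discretization and condensation of the interior potentials, an undamped structure with $n$ mechanical degrees of freedom and $m$ electrodes obeys

$$
M\begin{bmatrix}\ddot u\\ \ddot\phi\end{bmatrix}+K\begin{bmatrix}u\\ \phi\end{bmatrix}=\begin{bmatrix}0\\ -q\end{bmatrix},\qquad
M=\begin{bmatrix}M_u&0\\0&0\end{bmatrix},\quad
K=\begin{bmatrix}K_u&K_{u\phi}\\K_{u\phi}^T&K_\phi\end{bmatrix}. \tag{1.1}
$$

Here $u$ is the displacement, and $\phi$ and $q$ are the potentials and charges of the electrodes. The matrices $M_u$, $K_u$ and $-K_\phi$ are symmetric positive definite.

With open electrodes, the pencil $s^2M+K$ has eigenvalues $\pm i\omega_j$ and real eigenvectors $(u_j,\phi_j)$, normalized by $u_j^TM_uu_j=1$. We assume throughout that $\omega_1,\dots,\omega_n$ are distinct. The *coupling vector* of mode $j$ is

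$$
k_j=C_0^{1/2}\phi_j/\omega_j,\qquad C_0=K_{u\phi}^TK_u^{-1}K_{u\phi}-K_\phi .
$$

For $n=m=1$, $|k_1|$ is the usual electromechanical coupling factor, which is small in most applications.

Eigenvalue embedding with no-spillover replaces a few eigenvalues and keeps all other eigenpairs [2, 3, 4]. Zhao [1] gave parametric solutions for systems of the form (1.1). They change $M_u$ and $K$ by matrices that are in general dense, so they do not say how to modify an actual structure. Physical modifications with small spillover have been sought by optimization [5].

The part of a piezoelectric structure that is easy to change is the circuit attached to it. Hagood and von Flotow [6] showed that one resistor and one inductor give a mode the damping ratio $k/2$. Other fixed circuits and absorbers have been optimized [7, 8], and constant dissipative gains have been used for partial assignment [9]. Raze et al. [10] construct multimodal networks with one electrical resonance per targeted mode. These works optimize within a chosen family. We consider all passive networks.

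A *list* is a finite multiset closed under complex conjugation. The number of copies of an eigenvalue in a list prescribes the size of its largest Jordan block. For one electrode this is its algebraic multiplicity.

**EEP-PN:** Given (1.1), an integer $1\le p\le n$ and a list $\Sigma$ in the open left half-plane, find a passive network with the following properties. For $l>p$, the numbers $\pm i\omega_l$ remain simple eigenvalues with the same vectors $(u_l,\phi_l)$. The other eigenvalues are given by $\Sigma$. We then say that $\Sigma$ is *embedded*.

Our main result, Theorem 2.6, attaches to $\Sigma$ an explicit number $\nu(\Sigma)$. Under weak coupling, $\nu(\Sigma)\le1$ is necessary and sufficient for embedding, up to a factor $1\pm\varepsilon$ and a fixed list of auxiliary eigenvalues. The error is uniform in the number of electrodes and in the length of $\Sigma$. There are three consequences.

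- For any coupling strength, any stable targets can be embedded together with enough auxiliary eigenvalues, provided that $k_1,\dots,k_p\neq0$ (Corollary 2.7).
- For a fixed compact target region containing a real point, the shortest embeddable list has length inversely proportional to the coupling, as the coupling tends to zero. We determine the constant (Corollary 2.8).
- For a bounded number of added eigenvalues, we determine all attainable combinations of damping ratios in the weak-coupling limit (Theorem 3.3). For one electrode, with $2N_j$ eigenvalues added to mode $j$, the condition on the damping ratios $\zeta_j$ is
$$\sum_j\Big(\frac{2\zeta_j}{k_j}\tan\frac{\pi}{2N_j+2}\Big)^2\le1 .$$

Several tools are classical. Theorem 2.1 follows the broadband matching theory of Fano and Youla [11, 12]. Lemma 2.2 is a real-line form of the Poncelet property of compressed shifts, due to Gau and Wu and to Mirman; see [13]. It uses a quadrature formula found in [14], and its case of equal poles is an inequality of Fejér [15]. A contraction constraint on electrical mode shapes appears in [10] for the networks considered there. To our knowledge, the criterion and the optimal damping laws are new.

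Section 2 treats the EEP-PN. Section 3 derives the optimal damping and an algorithm. Examples follow in Section 4, and conclusions in Section 5.

## 2. Passive eigenvalue embedding with no-spillover

We change the electrical coordinates so that $C_0=I$. This preserves passivity. With $u=\sum_j\xi_ju_j$, the Laplace transform of (1.1) is

$$
(s^2+\omega_j^2)\xi_j+\phi_j^Tq=0,\qquad \phi=-K_\phi^{-1}q+\sum_j\xi_j\phi_j. \tag{2.1}
$$

Since $\phi=q$ at $s=0$, eliminating $\xi$ gives

$$
\phi=(I+sH(s))q,\qquad H(s)=\sum_{j=1}^n\frac{s}{s^2+\omega_j^2}\,k_jk_j^T .
$$

A real rational square matrix $Z$ is *positive real* (PR) if it is analytic and $Z+Z^*\succeq0$ for $\operatorname{Re}s>0$. We use the following standard facts [16, 17].

- The inverse of an invertible PR matrix is PR.
- Poles on the imaginary axis, including infinity, are simple and have positive semidefinite residues. Subtracting conjugate polar terms preserves the PR property if the remaining residues are positive semidefinite.
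- Every PR matrix is $TGT^T$, where $T$ is real with orthonormal columns and $G$ is invertible and PR.
- Let $\delta_F$ denote the monic Smith–McMillan pole polynomial of a rational matrix $F$. If $F$ is invertible, then $\det F$ is a constant multiple of $\delta_{F^{-1}}/\delta_F$.

A *passive network* is a relation

$$
q=Tq',\qquad T^T\phi=-sZ(s)q',
$$

where $T\in\mathbb R^{m\times r}$ has orthonormal columns and $Z$ is PR. The matrix $T$ allows open ports, and every lumped passive multiport has this form. The network is *reciprocal* if $Z=Z^T$. It can then be built from resistors, inductors, capacitors and ideal transformers [16].

Take a minimal realization $sZ(s)=P(s)+C_e(sI-A_e)^{-1}B_e$ with $P$ polynomial. The updated system consists of (2.1) and

$$
(sI-A_e)x_e=B_eq',\qquad T^T\phi+P(s)q'+C_ex_e=0 . \tag{2.2}
$$

Its eigenvalues are the roots of its determinant

$$
\chi(s)=\delta_{sZ}(s)\prod_{j=1}^n(s^2+\omega_j^2)\,\det(sF(s)),\qquad F=I/s+Z+T^THT .
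$$

We say that the network *adds* $\deg\chi-2n$ eigenvalues. A series resistor–inductor shunt adds two. Mode $j$ is *retained* if the updated system has an eigenvector at $i\omega_j$ with $(u,\phi)=(u_j,\phi_j)$.

The matrix $F$ is PR and invertible, so we may put $W=TF^{-1}T^T$. By minimality, the Jordan structure of an eigenvalue in the open left half-plane is the pole structure of $W$ there [17]. In particular, the size of the largest Jordan block is the order of the pole.

**Theorem 2.1.** *(a) For every passive network, $\chi$ is a constant multiple of $\delta_W\prod_{j\ \mathrm{retained}}(s^2+\omega_j^2)$. The matrix $W$ is PR, and*

$$
W(0)=0,\qquad W'(0)=W'(0)^T\preceq I. \tag{2.3}
$$

*If $W$ is analytic at $i\omega_j$, then*

$$
W(i\omega_j)k_j=0,\qquad k_j^TW'(i\omega_j)k_j\le2, \tag{2.4}
$$

*and the inequality is strict exactly when mode $j$ is retained.*

*(b) Every PR matrix $W$ that is analytic at all $i\omega_j$ and satisfies (2.3) and (2.4) arises from a passive network. The network is reciprocal if $W=W^T$.*

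*Proof.* (a) Put $\hat k_j=T^Tk_j$, and let $R_j$ be the residue of $Z$ at $i\omega_j$. The residue of $F$ there is $Q_j=R_j+\frac12\hat k_j\hat k_j^T$.

An eigenvector with $(u,\phi)=(u_j,\phi_j)$ has $q'=0$. By (2.2), it exists exactly when $\hat k_j$ lies in $C_e\ker(i\omega_jI-A_e)$, which is the range of $R_j$. Thus $\operatorname{rank}Q_j-\operatorname{rank}R_j$ is $0$ for a retained mode and $1$ otherwise. The residue of $F$ at $0$ is at least $I$. Hence

$$
\delta_F=s^r\delta_{sZ}\prod_{j\ \text{not retained}}(s^2+\omega_j^2),
$$

which gives the formula for $\chi$. Inverting the residue at $0$ gives (2.3).

Suppose that $G=F^{-1}$ is analytic at an imaginary point $s_0$, and let $Q$ be the residue of $F$ there. Comparing Laurent coefficients in $FG=GF=I$ gives

$$
\ker G(s_0)=\operatorname{range}Q,\qquad QG'(s_0)Q=Q. \tag{2.5}
$$

For a real vector $\hat k$, we have $Q-\frac12\hat k\hat k^T\succeq0$ exactly when $\hat k\in\operatorname{range}Q$ and $\hat k^TQ^+\hat k\le2$. The rank drops exactly when equality holds. By (2.5), these are the conditions (2.4). This proves (a).

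(b) Write $W=TGT^T$ and $F=G^{-1}$. By (2.3)–(2.5), the residue of $F$ is at least $I$ at $0$, and at least $\frac12\hat k_j\hat k_j^T$ at $\pm i\omega_j$. Hence $Z=F-I/s-T^THT$ is PR. ∎

To make these conditions explicit we need a scalar extremal problem. Consider finitely many points in the closed lower half-plane. A pair $\alpha,\beta>0$ is *admissible* if the angles under which $[-\alpha,\beta]$ is seen from the points add up to at most $\pi$. A real point contributes $\pi$ if it lies on the segment, and $0$ otherwise. The *width* $w\in[0,\infty]$ of the points is defined by

$$
w^2=\sup\{\alpha\beta:\ (\alpha,\beta)\text{ is admissible}\},
$$

with $\sup\emptyset=0$. Adding points cannot increase the width.

For $N+1\ge2$ copies of $-ia$, admissibility means $\arctan(\alpha/a)+\arctan(\beta/a)\le\pi/(N+1)$. The product is largest for $\alpha=\beta$, so

$$
w=a/\Gamma_N,\qquad \Gamma_N:=\cot\frac{\pi}{2N+2}. \tag{2.6}
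$$

**Lemma 2.2.** *Let $d(y)=\prod_{k=1}^{\ell}(y-y_k)$ with $\operatorname{Im}y_k<0$. Let $\mathcal D$ be the set of probability densities $R/|d|^2$ on $\mathbb R$, where $R$ is a polynomial of degree at most $2\ell-4$.*

*(a) If $(\alpha,\beta)$ is admissible, then $\int(y+\alpha)(y-\beta)\rho\,dy\ge0$ for all $\rho\in\mathcal D$.*

*(b) If $w<\infty$, some $\rho\in\mathcal D$ has mean $0$ and variance $w^2$.*

*Proof.* The function $\varphi(y)=-\sum_k\arg(y-y_k)$ increases strictly from $-\ell\pi$ to $0$. Its increment over a segment is the total angle of that segment. For $\tau\notin\pi\mathbb Z$ there are exactly $\ell$ real nodes $t_k$ with $\varphi(t_k)\equiv\tau\pmod\pi$. For polynomials $P$ of degree at most $2\ell-2$,

$$
\int\frac{P}{|d|^2}\,dy=\pi\sum_{k=1}^\ell\frac{P(t_k)}{\varphi'(t_k)|d(t_k)|^2}. \tag{2.7}
$$

To see this, put $d^*(y)=\overline{d(\bar y)}$ and $B=e^{-2i\tau}d^*/d$. The function $P/(dd^*(1-B))$ is $O(y^{-2})$ at infinity. It has no poles in the lower half-plane, and in the upper half-plane it has the same residues as $P/(dd^*)$. Its residue at $t_k$ is $-P/(2i\varphi'|d|^2)$. The residues sum to zero, which is (2.7).

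(a) By continuity we may assume that the total angle is less than $\pi$. Choose $\tau$ so that no node lies in $[-\alpha,\beta]$, and apply (2.7).

(b) Since $w<\infty$, we have $\ell\ge2$. The pairs $(m_1,m_2)$ of first and second moments of densities in $\mathcal D$ form a nonempty compact convex set. Suppose that it misses the ray $\{0\}\times(-\infty,w^2]$. Separate the two sets strictly, tilting the line slightly if it is vertical. This gives numbers $b$ and $c>w^2$ with $m_2+bm_1>c$ throughout $\mathcal D$.

Write $y^2+by-c=(y+\alpha)(y-\beta)$ with $\alpha,\beta>0$. This pair is not admissible, because $\alpha\beta>w^2$. So for some $\tau$, two nodes lie in $(-\alpha,\beta)$. Let $R$ be the product of $(y-t_k)^2$ over the other $\ell-2$ nodes. Then (2.7) gives $\int(y^2+by-c)R/|d|^2<0$, a contradiction.

Hence some density has mean $0$ and variance at most $w^2$. By (a), its variance is $w^2$. ∎

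For a list $\Sigma$ of nonzero points in the closed left half-plane, let $w_j(\Sigma)$ be the width of the points

$$
y_j(s)=i\omega_j/s-1,\qquad s\in\Sigma .
$$

We define

$$
\nu(\Sigma)=\min\big\{\|V\|_2:\ V=[v_1,\dots,v_p]\in\mathbb R^{m\times p},\ \ k_j^Tv_j=2w_j(\Sigma)\text{ for }j\le p\big\},
$$

with $\nu=\infty$ if no such $V$ exists. For one electrode, $\nu^2=\sum_{j\le p}4w_j^2/k_j^2$. Shrinking the columns of $V$ does not increase its norm, so $\nu$ is monotone in the widths.

Fix $\sigma>0$, and let $\Pi_L$ consist of $L\ge1$ copies of $-\sigma$. Let $\mathcal R_L$ be the space of real functions $P(t)/(1+\sigma^2t^2)^L$ with $\deg P\le2L$. These are the trigonometric polynomials of degree at most $L$ in $\theta=2\arctan\sigma t$. When mode $j$ is under discussion, we write $y=\omega_jt-1$.

**Lemma 2.3.** *Let a passive network be given, and let $\Sigma$ contain each finite pole of $W$ at least as often as its order. There is an even measure $\eta$ on $\mathbb R$, with real positive semidefinite values and $\eta(\mathbb R)\preceq I$, with the following properties. If mode $j$ is not retained and $i\omega_j\notin\Sigma$, then*

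$$
d\mu_j=\frac{k_j^Td\eta(t)\,k_j}{2y^2}
$$

*is a probability measure with $\int y\,d\mu_j=0$. If moreover $0\le\psi\in\mathcal R_L$, and $(\alpha,\beta)$ is admissible for $y_j(\Sigma\cup\Pi_L)$ with $\alpha<1$, then*

$$
\alpha\beta\le\int y^2\psi\,d\mu_j+\int\big((\alpha-\beta)y-\alpha\beta\big)(\psi-1)\,d\mu_j. \tag{2.8}
$$

*Proof.* The matrix $G(x)=\frac i2(W+W^T)(i/x)$ has positive semidefinite imaginary part for $\operatorname{Im}x>0$. It behaves like $-W'(0)/x$ at infinity. By the Herglotz representation,

$$
G(x)=\int\frac{d\eta(t)}{t-x},\qquad \eta(\mathbb R)=W'(0).
$$

The measure $\eta$ is even because $W$ is real. It consists of the density $\operatorname{Im}G/\pi$ and atoms at the real poles of $G$.

By Theorem 2.1, $k_j^TGk_j$ vanishes at $1/\omega_j$ and has derivative $2\omega_j^2$ there. Its imaginary part is nonnegative on the real line, so it vanishes to second order at that point. Evaluating the integral and its derivative at $1/\omega_j$ gives the mean and the mass of $\mu_j$.

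The measure $\psi\mu_j$ has finite second moment. Its density is therefore a nonnegative multiple of one in Lemma 2.2, formed with the nonreal points of $y_j(\Sigma\cup\Pi_L)$. Its atoms lie at real points of $y_j(\Sigma)$ or at $y=-1$, hence outside $[-\alpha,\beta]$. Thus $\int(y+\alpha)(y-\beta)\psi\,d\mu_j\ge0$, which rearranges to (2.8). ∎

We separate the modes by cut-off functions. Call the $2n$ points $\pm x_j$, where $x_j=1/\omega_j$, the *marked points*. Given $\varepsilon'>0$, there are nonnegative $\psi_1,\dots,\psi_n$ in some $\mathcal R_L$ such that $\psi_j(x_j)=1$, $\psi_j'(x_j)=0$, $\psi_j$ vanishes at the other marked points, and

$$
\sum_j\big(\psi_j(t)+\psi_j(-t)\big)\le1+\varepsilon'. \tag{2.9}
$$

Indeed, take a real trigonometric polynomial with these interpolation properties, square it, and multiply it by a high power of $\cos^2\frac12(\theta-\theta(x_j))$. For some constant $C_1$ and every marked point $x\ne x_j$, we then have

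$$
|\psi_j-1|\le C_1\min(|y|,y^2),\qquad \psi_j(t)\le C_1\min(|t-x|,(t-x)^2). \tag{2.10}
$$

In the next two lemmas, all constants depend only on $\varepsilon$, $\sigma$ and the frequencies.

**Lemma 2.4.** *For $\varepsilon>0$ and all sufficiently large $L$, the following holds. For any network and any $\Sigma$ as in Lemma 2.3, there is $V=[v_1,\dots,v_n]$ with $\|V\|_2\le1+\varepsilon$ such that $k_j^Tv_j=2w_j(\Sigma\cup\Pi_L)$ for every mode that is not retained.*

*Proof.* Take the cut-offs with $\varepsilon'=\varepsilon/(n+1)$, and put $B_j=2\int\psi_j\,d\eta+\varepsilon'I$. By (2.9) and evenness, $\sum_jB_j\preceq(1+\varepsilon)I$.

If mode $j$ is retained, take $v_j=0$. If $i\omega_j\in\Sigma$, then $w_j=0$, and again take $v_j=0$. Otherwise $k_j\neq0$ and Lemma 2.3 applies.

The list $\Pi_L$ alone forces admissible $\alpha,\beta$ to tend to zero as $L\to\infty$. By (2.10), the last term of (2.8) with $\psi=\psi_j$ is at most $\frac12C_1(\alpha+\beta+\alpha\beta)\|k_j\|^2$. For large $L$, this is at most $\frac14\varepsilon'\|k_j\|^2$. Hence $4w_j^2\le k_j^TB_jk_j$.

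Put $v_j=2w_jB_jk_j/(k_j^TB_jk_j)$. The Cauchy–Schwarz inequality gives $v_jv_j^T\preceq B_j$, so $VV^T\preceq(1+\varepsilon)I$. ∎

Write $\bar k=\max_{l\le n}\|k_l\|$.

**Lemma 2.5.** *For $0<\varepsilon<1$ there is $\kappa_0>0$ such that the following holds for all sufficiently large $L$. Let $\Sigma_1,\dots,\Sigma_p$ be lists in the open left half-plane, and suppose that*

$$
k_j^Tv_j=2w_j(\Sigma_j)\quad(j\le p),\qquad \|V\|_2\le1-\varepsilon,\qquad \bar k\|V\|_2\le\kappa_0 .
$$

*Then a reciprocal passive network retains exactly the modes $l>p$ and has $W=\sum_{j\le p}\widetilde G_jv_jv_j^T$, where the scalar function $\widetilde G_j$ has the list of poles $\Sigma_j\cup\Pi_L$. If all $\Sigma_j$ equal $\Sigma$, the network can be chosen to embed $\Sigma\cup\Pi_L$.*

*Proof.* Take the cut-offs with $\varepsilon'=\varepsilon/3$, and write $w_j=w_j(\Sigma_j)>0$. For a density $\rho$ and a marked point $x$, put

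$$
S_x(\rho)=\int\frac{\rho(t)\,dt}{t-x},\qquad D_x(\rho)=\int\frac{x^2\rho(t)\,dt}{(t-x)^2}.
$$

*Step 1: one density for each mode.* Let $\mu_j$ be the probability measure in $y$ given by Lemma 2.2(b) for $y_j(\Sigma_j)$. Put $\rho_j^0\,dt=w_j^{-2}y^2\psi_j\,d\mu_j$. This density has mass at most $1+\varepsilon'$ and vanishes to second order at all marked points.

Since $\mu_j$ has mean zero, $S_{x_j}(\rho^0_j)=\omega_jw_j^{-2}\int y(\psi_j-1)\,d\mu_j$. Thus (2.10) gives a constant $C_2$ such that

$$
|S_x(\rho^0_j)|\le C_2\ \text{ for all }x,\qquad D_x(\rho_j^0)\le C_2\ \text{ for }x\ne x_j,\qquad D_{x_j}(\rho_j^0)\ge w_j^{-2}-C_1 .
$$

*Step 2: cancelling the numbers $S_x$.* Fix $b>2nC_2$. Consider the $4n$ point masses of size $b\delta$ at the points $x\pm\delta$, where $x$ is marked. As $\delta\to0$, their masses tend to zero, and their vectors $S\in\mathbb R^{2n}$ tend to $\pm b$ times the coordinate vectors. Fix $\delta$ so small that $b\delta<\varepsilon'$ and the convex hull of these vectors contains $[-C_2,C_2]^{2n}$ in its interior.

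Put

$$
\rho_*(t)=(1+\sigma^2t^2)^{-2n-1}\prod_{l=1}^n(t^2-x_l^2)^2 .
$$

The mass and the numbers $S_x$ of $f\rho_*$ are integrals of $f$ against continuous functions on the $\theta$-circle. Using Fejér kernels plus small constants, we can therefore replace each point mass by a density $f\rho_*$, with $f$ a strictly positive trigonometric polynomial, and keep both properties. These $4n$ densities are now fixed. We take $L\ge4n+2$ so large that they and the cut-offs lie in $\mathcal R_L$.

Add to $\rho_j^0$ a convex combination of them that makes all $S_x$ vanish. Let $\rho_j$ be the even part of the result. It has mass at most $1+2\varepsilon'$ and dominates a positive multiple of $\rho_*$. For a constant $C_3$,

$$
S_x(\rho_j)=0,\qquad D_{x_l}(\rho_j)\le C_3\quad(l\ne j),\qquad D_{x_j}(\rho_j)\ge\tfrac12(w_j^{-2}-C_1).
$$

Since the lists are closed under conjugation, $\rho_j$ is rational with denominator $\prod_{s\in\Sigma_j\cup\Pi_L}|t-i/s|^2$.

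*Step 3: the interpolation conditions.* For $\operatorname{Re}s>0$, define

$$
G_j(s)=-i\int\frac{\rho_j(t)\,dt}{t-i/s}.
$$

This is a rational PR function, bounded at infinity, with poles in $\Sigma_j\cup\Pi_L$ of at most the listed orders. It satisfies

$$
G_j(0)=G_j(i\omega_l)=0,\qquad G_j'(0)=\int\rho_j,\qquad G_j'(i\omega_l)=D_{x_l}(\rho_j),\qquad \operatorname{Re}G_j(i/t)=\pi\rho_j(t).
$$

Put $A_{lj}=\frac12(k_l^Tv_j)^2D_{x_l}(\rho_j)$. We have $2w_j\le\kappa_0$ and $\sum_j(k_l^Tv_j)^2\le\kappa_0^2$. So for small $\kappa_0$,

$$
A_{jj}\ge1-C_1w_j^2\ge1-\varepsilon'\quad(j\le p),\qquad \sum_{j\ne l}A_{lj}\le\varepsilon'\quad(l\le n).
$$

The map

$$
(\lambda_l)_{l\le p}\mapsto\Big(\big(1-\textstyle\sum_{j\ne l}A_{lj}\lambda_j\big)/A_{ll}\Big)_{l\le p}
$$

sends the cube $[0,(1-\varepsilon')^{-1}]^p$ into itself and has positive values. Let $\lambda$ be a fixed point, and put $W=\sum_j\lambda_jG_jv_jv_j^T$.

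Then (2.4) holds with equality for $l\le p$. It is strict for $l>p$, since $\varepsilon'/(1-\varepsilon')<1$. Also

$$
W'(0)\preceq\frac{1+2\varepsilon'}{1-\varepsilon'}\,VV^T\preceq I .
$$

*Step 4: the orders of the poles.* Put

$$
E_j(s)=\frac{s^2\prod_{l=1}^n(s^2+\omega_l^2)^2}{\prod_{s'\in\Sigma_j\cup\Pi_L}(s-s')},\qquad \widetilde G_j=\lambda_jG_j+\delta'E_j .
$$

The function $E_j$ is bounded at infinity, and $|E_j(i/t)|$ is at most a constant times $\rho_*(t)$. Hence $\widetilde G_j$ is PR for small $\delta'>0$. Replacing $\lambda_jG_j$ by $\widetilde G_j$ does not affect (2.3) or (2.4), because $E_j$ vanishes to second order at $0$ and $\pm i\omega_l$.

For all but finitely many $\delta'$, the poles of $\widetilde G_j$ have full order. If all $\Sigma_j$ coincide, the same holds for $W$, because the added term is $\delta'E_1VV^T$ and $V\ne0$. Theorem 2.1 now supplies the network. ∎

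We can now state the main result.

**Theorem 2.6.** *Fix distinct frequencies $\omega_1,\dots,\omega_n$, a number $\sigma>0$, and $0<\varepsilon<1$. There are $L$ and $\kappa_0>0$ such that the following holds for every $m$, every $p$, all coupling vectors, and every list $\Sigma$ in the open left half-plane.*

*(a) If a passive network embeds $\Sigma$, then $\nu(\Sigma\cup\Pi_L)\le1+\varepsilon$.*

*(b) If $\nu(\Sigma)\le1-\varepsilon$ and $\bar k\,\nu(\Sigma)\le\kappa_0$, then a reciprocal passive network embeds $\Sigma\cup\Pi_L$.*

*In particular, the last condition in (b) can be dropped when $\bar k\le\kappa_0$.*

*Proof.* If $\Sigma$ is embedded, Theorem 2.1 shows that $\Sigma$ is the list of poles of $W$. Thus (a) follows from Lemma 2.4. Part (b) is Lemma 2.5 with all $\Sigma_j=\Sigma$. ∎

The construction uses the retained frequencies. It needs no information on the retained mode shapes beyond the bound $\bar k$.

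**Corollary 2.7.** *Let the coupling strength be arbitrary, and let $\Sigma$ be any list in the open left half-plane. If $k_1,\dots,k_p\ne0$, then a reciprocal passive network embeds $\Sigma\cup\Pi_L$ for all sufficiently large $L$. If some $k_j=0$ with $j\le p$, no list can be embedded.*

*Proof.* In the first case $\nu(\Sigma\cup\Pi_L)\to0$ as $L\to\infty$, and Theorem 2.6(b) applies. In the second case mode $j$ is always retained. ∎

The next result measures the cost of such an embedding. From now on, *weak coupling* means that $k_j=\kappa a_j$ with $\kappa\to0$, where the $\omega_j$ and $a_j$ are fixed. For a measure $\Lambda$ on the open left half-plane, put

$$
\tau_j(\Lambda)=\int\frac{\omega_j|\operatorname{Re}s|}{|s-i\omega_j|^2}\,d\Lambda(s).
$$

**Corollary 2.8.** *Let $a_1,\dots,a_p\ne0$. Let $\Omega$ be a compact subset of the open left half-plane that is closed under conjugation and contains a real point. Let $\ell(\kappa)$ be the least length of an embeddable list in $\Omega$. Then*

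$$
\lim_{\kappa\to0}\kappa\,\ell(\kappa)=\min\big\{\Lambda(\Omega):\ \|V\|_2\le1,\ \ (a_j^Tv_j)\,\tau_j(\Lambda)\ge\pi\text{ for }j\le p\big\}.
$$

*The minimum is over $V$ and the conjugation-invariant positive measures $\Lambda$ on $\Omega$.*

*Proof.* Choose $-\sigma\in\Omega$, and identify lists with counting measures. For lists in $\Omega$ whose length tends to infinity, admissible segments shrink uniformly to $0$. Their total angle is $(\alpha+\beta)\tau_j(\Sigma)(1+o(1))$. Hence

$$
2w_j(\Sigma)\,\tau_j(\Sigma)\to\pi. \tag{2.11}
$$

Let $\Lambda$ be optimal and let $\varepsilon<1/2$. Choose lists in $\Omega$ such that $\kappa\Sigma_\kappa\to\Lambda/(1-2\varepsilon)$ weakly. By (2.11), $\nu(\Sigma_\kappa)\le1-\varepsilon$ for small $\kappa$. Theorem 2.6(b) gives $\limsup\kappa\ell(\kappa)\le\Lambda(\Omega)/(1-2\varepsilon)$.

Conversely, take shortest embeddable lists, and a subsequence along which $\kappa\Sigma_\kappa$ converges weakly to some $\Lambda'$. Theorem 2.6(a) gives $w_j(\Sigma_\kappa\cup\Pi_L)=O(\kappa)$, so the lengths tend to infinity. Passing to the limit in that theorem with (2.11) shows that $(1+\varepsilon)\Lambda'$ is feasible. Now let $\varepsilon\to0$ in both bounds. ∎

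For example, for one electrode and $\Omega=\{-\sigma\}$,

$$
\ell(\kappa)\sim\pi\Big(\sum_{j\le p}\frac{(\sigma/\omega_j+\omega_j/\sigma)^2}{k_j^2}\Big)^{1/2}.
$$

## 3. Optimal damping with a given number of eigenvalues

The damping ratio of an eigenvalue $s$ is $\zeta(s)=-\operatorname{Re}s/|s|$. We first construct the optimal networks.

**Lemma 3.1.** *For $N\ge1$, put*

$$
f_N(z)=\frac{z}{1+z^2}+\frac{2}{(N+1)\sin\frac{\pi}{N+1}}\cdot\frac{1+\Big(\dfrac{\Gamma_N-z}{\Gamma_N+z}\Big)^{N+1}}{(1+z^2)^2}.
$$

*Then $f_N=P_N(z)/(z+\Gamma_N)^{N+1}$ in lowest terms, with $P_N$ monic of degree $N$. The function $g_N=1/f_N-z$ is PR, and $g_N(z)\sim1/z$ at infinity.*

*Proof.* The numerator of the last fraction vanishes at $z=\pm i$, with derivative $(N+1)\sin\frac\pi{N+1}$. So the second term has simple poles there with residue $-\frac12$, and these cancel the poles of the first term. The only remaining pole is $-\Gamma_N$, of order $N+1$.

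On the imaginary axis, the first term is imaginary and the second has nonnegative real part. Thus $f_N$ is PR. Finally $f_N=z^{-1}-z^{-3}+O(z^{-4})$, so $1/f_N=z+z^{-1}+O(z^{-2})$. Removing the pole at infinity leaves a PR function. ∎

Let $N_1,\dots,N_p\ge1$, let $\|V\|_2\le1$, and suppose that $c_j=k_j^Tv_j>0$. Let the columns of $T$ be an orthonormal basis of the range of $V$. Define

$$
z_j(s)=\frac{s^2+\omega_j^2}{c_j\omega_js},\qquad
Y=\sum_{j\le p}\frac{\omega_j}{c_j}\,g_{N_j}(z_j(s))\,v_jv_j^T,\qquad
Z=(T^TYT)^{-1}-I/s. \tag{3.1}
$$

The matrix $Y$ is symmetric and PR, with $Y(0)=0$ and $Y'(0)=VV^T\preceq I$. Hence $Z$ is PR. The determinant identity of Section 2, applied to $T^TYT$, gives up to a constant

$$
\chi=\delta_Y\prod_{l=1}^n(s^2+\omega_l^2)\,\det(I+HY). \tag{3.2}
$$

The $j$th term of $Y$ has the pole polynomial $\delta_j=(c_j\omega_js)^{N_j}P_{N_j}(z_j(s))$, of degree $2N_j$.

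We also need an estimate for angles. For $b>1$, take $\alpha=1-1/b$ and $\beta=b-1$. Let $\vartheta(s)$ be the angle under which $[-\alpha,\beta]$ is seen from $y_j(s)$, where $\operatorname{Re}s<0$. Then

$$
\alpha\beta=\beta-\alpha=b+1/b-2,\qquad \vartheta(s)+\vartheta(\bar s)\le2\arctan\frac{b-1/b}{2\zeta(s)}. \tag{3.3}
$$

Indeed, with $X=i\omega_j/s$, the sum is the total angle of $[-b,-1/b]\cup[1/b,b]$ seen from $X$. The map $X\mapsto X-1/X$ preserves the lower half-plane, and these two intervals form the preimage of $[1/b-b,\,b-1/b]$. So the sum equals the angle of that interval seen from $X-1/X$. The imaginary part of this point is $-\zeta(s)(|X|+1/|X|)\le-2\zeta(s)$, which proves (3.3).

For one targeted mode we obtain explicit bounds, valid at every coupling strength.

**Theorem 3.2.** *Let $p=1$, $k=\|k_1\|>0$ and $\Delta=k\sqrt{1+k^2/16}$. If a passive network embeds a list of length at most $\ell$, where $\ell\ge2$, then the least damping ratio $\zeta$ in that list satisfies*

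$$
\zeta\le\frac\Delta2\cot\frac{\pi-\arctan(\Delta/2)}{\ell}. \tag{3.4}
$$

*If $n=1$, the network (3.1) with $v_1=k_1/k$ and $N_1=N$ has $\chi=(s^2+\Gamma_Nk\omega_1s+\omega_1^2)^{N+1}$. It thus attains $\zeta=\min\{1,\frac k2\cot\frac\pi\ell\}$ with $\ell=2N+2$.*

*Proof.* Apply Lemma 2.3 with $\sigma=\omega_1$, $L=1$ and

$$
\psi(t)=\frac{(1+\omega_1t)^2}{2(1+\omega_1^2t^2)},\qquad 1-\psi=\frac{y^2}{2(1+\omega_1^2t^2)}.
$$

Since $\eta$ is even and $\psi(t)+\psi(-t)=1$, we have $\int y^2\psi\,d\mu_1\le k^2/4$. Evenness also gives $\int(y+1)(1-\psi)\,d\mu_1=0$. For the pair in (3.3), the last term of (2.8) therefore vanishes. So that pair can be admissible only if $b+1/b-2\le k^2/4$.

Equality here corresponds to $b-1/b=\Delta$. At this value the total angle must be at least $\pi$, since otherwise $b$ could be increased. By (3.3),

$$
\ell\arctan\frac{\Delta}{2\zeta}+\arctan\frac\Delta2\ge\pi,
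$$

which is (3.4).

For $n=1$, we have $\det(I+HY)=1+g_N(z_1)/z_1$. Now (3.2) and Lemma 3.1 give the formula for $\chi$. ∎

For several modes, fix disjoint closed discs $U_j$ in the upper half-plane, centered at $i\omega_j$. Let $\zeta_j$ be the least damping ratio of the eigenvalues in $U_j$. Eigenvalues are now counted with algebraic multiplicity, and $\|\cdot\|_*$ denotes the nuclear norm.

**Theorem 3.3.** *Assume weak coupling. For integers $N_1,\dots,N_p\ge1$ and numbers $\hat\zeta_1,\dots,\hat\zeta_p>0$, the following are equivalent.*

*(i) Along some sequence $\kappa\to0$ there are passive networks with $\deg\chi$ bounded such that, for $j\le p$, the disc $U_j$ contains $N_j+1$ eigenvalues and $\liminf\zeta_j/\kappa\ge\hat\zeta_j$.*

*(ii) There is $V$ with $\|V\|_2\le1$ and $\hat\zeta_j=\frac12\Gamma_{N_j}a_j^Tv_j$ for $j\le p$.*

*(iii) $2\sum_{j\le p}h_j\hat\zeta_j/\Gamma_{N_j}\le\|[h_1a_1,\dots,h_pa_p]\|_*$ for all $h_1,\dots,h_p\ge0$.*

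*If (ii) holds, the network (3.1) gives $\zeta_j/\kappa\to\hat\zeta_j$. It adds $2\sum N_j$ eigenvalues and moves the eigenvalues of the other modes by $O(\kappa^2)$.*

*If (ii) holds with $\|V\|_2<1$, the same limits are attained with all modes $l>p$ retained exactly. This costs a bounded number of further eigenvalues, all at a prescribed point $-\sigma$.*

*Finally, for any family of passive networks with $\deg\chi$ bounded, every disc $U_j$ contains an eigenvalue for small $\kappa$. If it contains only one, then $\zeta_j=o(\kappa)$.*

*Proof.* (i)⇒(ii). Fix $\varepsilon>0$ and $L$ as in Lemma 2.4, and let $\Sigma$ be the list of all roots of $\chi$. For small $\kappa$, no mode $j\le p$ is retained, since $\zeta_j>0$.

Use the pair in (3.3) with $b-1/b=\kappa R$, so that $\alpha\beta\sim\kappa^2R^2/4$. The points of $\Sigma\cup\Pi_L$ outside $U_j$ are bounded in number, and their images under $y_j$ stay away from $0$. They contribute a total angle $O(\kappa)$. The points in $U_j$ contribute at most

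$$
2(N_j+1)\arctan\frac{R}{2\hat\zeta_j}+o(1).
$$

So the pair is admissible for small $\kappa$ whenever $R<2\hat\zeta_j/\Gamma_{N_j}$. Hence

$$
\liminf 2w_j(\Sigma\cup\Pi_L)/\kappa\ge2\hat\zeta_j/\Gamma_{N_j}.
$$

Apply Lemma 2.4, pass to a limit of the matrices $V$, and let $\varepsilon\to0$. Shrinking the columns then gives (ii).

The same argument proves the final assertion. Suppose that, along a subsequence, $U_j$ is empty or contains one eigenvalue with $\zeta_j/\kappa$ bounded below. Then mode $j$ is not retained, and every $R$ is admissible for small $\kappa$. This contradicts Lemma 2.4.

(ii)⇔(iii). The set $\{(a_j^Tv_j)_{j\le p}:\|V\|_2\le1\}$ is compact, convex and invariant under sign changes. By duality of the spectral and nuclear norms, its support function is $\|[h_1a_1,\dots,h_pa_p]\|_*$.

(ii)⇒(i). Use (3.1), with $c_j=2\kappa\hat\zeta_j/\Gamma_{N_j}$. As $\kappa\to0$, we have $\delta_j\to(s^2+\omega_j^2)^{N_j}$. So the $\delta_j$ are pairwise coprime for small $\kappa$, and $\delta_Y=\prod\delta_j$. Since $HY\to0$ as $s\to\infty$, we get $\deg\chi=2n+2\sum N_j$.

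On the boundaries of the discs, $H=O(\kappa^2)$ and $Y=O(1)$. By (3.2) and Rouché's theorem, $U_j$ contains $N_j+1$ eigenvalues for $j\le p$, and $U_l$ contains one for $l>p$. The same argument on a circle of radius $R\kappa^2$ about $i\omega_l$, with $R$ large, shows that the latter eigenvalue moves by $O(\kappa^2)$.

For $j\le p$, put $s=i\omega_j+\frac12c_j\omega_jz$. Then $z_j(s)\to z$. Locally uniformly away from the zeros of $zP_{N_j}(z)$,

$$
HY\to\frac{g_{N_j}(z)}{z}\,\frac{a_jv_j^T}{a_j^Tv_j},\qquad \det(I+HY)\to1+\frac{g_{N_j}(z)}{z}.
$$

By (3.2) and Lemma 3.1, $\kappa^{-N_j-1}\chi$ converges there to a nonzero multiple of $(z+\Gamma_{N_j})^{N_j+1}$. By the maximum principle, the convergence is locally uniform on all of $\mathbb C$. Hurwitz's theorem shows that all eigenvalues in $U_j$ equal $i\omega_j-\kappa\omega_j\hat\zeta_j+o(\kappa)$.

It remains to obtain exact no-spillover when $\|V\|_2<1$. Let $\Sigma_j$ consist of $N_j+1$ copies each of $s_j=i\omega_j/(1-i\kappa\hat\zeta_j)$ and $\bar s_j$. Then $y_j(s_j)=-i\kappa\hat\zeta_j$ and $\zeta(s_j)\sim\kappa\hat\zeta_j$. By (2.6),

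$$
2w_j(\Sigma_j)\le2\kappa\hat\zeta_j/\Gamma_{N_j}=k_j^Tv_j .
$$

Shrink the columns to obtain equality, and apply Lemma 2.5 with $\varepsilon=1-\|V\|_2$. Each $s_j$ is a pole of only one rank-one term of $W$, so it has algebraic multiplicity $N_j+1$. The modes $l>p$ are retained, and at most $pL$ further eigenvalues lie at $-\sigma$. ∎

The final assertion shows that any network as in (i) adds at least $2\sum N_j$ eigenvalues. Thus (3.1) uses the fewest possible. Taking $p=1$, the best damping of mode $1$ over all passive networks that add at most $2N$ eigenvalues is

$$
\zeta_1=\frac{\|k_1\|}{2}\cot\frac{\pi}{2N+2}+o(\kappa).
$$

The case $N=1$ is the value in [6], and the optimum grows linearly in $N$.

By (ii), the largest weighted sum $\sum h_j\zeta_j$ is, to leading order,

$$
\tfrac12\big\|[h_1\Gamma_{N_1}k_1,\dots,h_p\Gamma_{N_p}k_p]\big\|_* .
$$

It is attained when $V$ is the polar factor of this matrix. The same factor appears in quantum detection as the square-root measurement [18]. This gives the following procedure.

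**Algorithm 1.** Find a passive network that maximizes $\sum h_j\zeta_j$ in the weak-coupling limit.

*Input:* $K$, the first $p$ eigenpairs (with $\phi_j\neq0$), integers $N_j\ge1$, and weights $h_j>0$.
*Output:* $T$ and $Z(s)$, in the coordinates with $C_0=I$.

1. Compute $C_0$ and $k_1,\dots,k_p$.
2. Compute the compact singular value decomposition $[h_j\Gamma_{N_j}k_j]_{j\le p}=Q_1SQ_2^T$.
3. Set $V=Q_1Q_2^T$ and $T=Q_1$.
4. Form $Z$ by (3.1).

The algorithm uses none of the other $n-p$ eigenpairs.

## 4. Numerical examples

All values below come from the closed formulas.

**Example 4.1.** Let $n=m=1$, $\omega_1=1$ and $k_1=k$. Lemma 3.1 gives

$$
g_1=\frac1{z+2},\qquad g_2=\frac{z+3\sqrt3}{z^2+3\sqrt3z+8}.
$$

For $N=1$ we obtain the classical shunt $Z=s+2k$, with $\chi=(s^2+ks+1)^2$. For $N=2$ we obtain an inductor in series with a parallel RLC circuit:

$$
Z=s+\frac{8k^2s}{s^2+3\sqrt3\,ks+1},\qquad \chi=(s^2+\sqrt3\,ks+1)^3 .
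$$

For $k=0.1$, the networks (3.1) are within three percent of the bound for all passive networks.

| Added eigenvalues | Damping ratio of (3.1) | Bound (3.4), rounded up |
|---|---|---|
| 2 | 0.0500 | 0.0513 |
| 4 | 0.0866 | 0.0884 |
| 6 | 0.1207 | 0.1230 |

**Example 4.2.** Let $m=p=2$ and $N_1=N_2=1$. Let $a_1,a_2$ be unit vectors at an angle $\gamma\in[0,\pi/2]$. By Theorem 3.3 and symmetry, the best common damping ratio is, to leading order,

$$
\frac\kappa4\,\|[a_1,a_2]\|_*=\frac\kappa2\sqrt{\frac{1+\sin\gamma}{2}} .
$$

Taking each $v_j$ parallel to $a_j$, as in [10], gives at most $\kappa/(2\sqrt{1+\cos\gamma})$. For $\gamma=\pi/4$, the two values are $0.462\kappa$ and $0.383\kappa$.

**Example 4.3.** Let $m=p=1$ and $n=2$, with $\omega_1^2=1/3$, $\omega_2^2=3$, $k_1^2=8/3$ and $k_2^2=1$. The passive network $Z=s+6+7s/(s^2+3)$ gives

$$
W=\frac{s(s^2+1/3)(s^2+3)}{(s+1)^6},\qquad \chi=(s+1)^6(s^2+3).
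$$

Here $k_1^2W'(i\omega_1)=2$ and $k_2^2W'(i\omega_2)=1/4$. By Theorem 2.1, the first mode is replaced by a sixfold eigenvalue at $-1$, and the second eigenpair is retained exactly.

## 5. Conclusions

A passive network can replace the eigenvalues of any coupled modes by any stable targets with no spillover, provided that it may add enough eigenvalues. Under weak coupling, the widths $w_j$ and a single contraction condition determine how many are needed and how the damping can be shared among the modes.

The constants in Theorem 2.6 depend on all the natural frequencies and are not explicit. For strong coupling, Theorem 2.1 remains exact, but we have no closed form for the optimum. The optimal spectra in Section 3 are multiple or nearly multiple, so they are sensitive to component errors. We have not optimized robustness or transient growth.

## References

[1] K. Zhao, Eigenvalue embedding of undamped piezoelectric structure system with no-spillover, arXiv:2001.00678.

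[2] J. Carvalho, B. N. Datta, W.-W. Lin, C.-S. Wang, Symmetry preserving eigenvalue embedding in finite element model updating of vibrating structures, J. Sound Vib. 290 (2006) 839–864.

[3] M. T. Chu, W.-W. Lin, S.-F. Xu, Updating quadratic models with no spillover effect on unmeasured spectral data, Inverse Problems 23 (2007) 243–256.

[4] B. Adhikari, B. N. Datta, T. Ganai, M. Karow, Updating structured matrix pencils with no spillover effect on unmeasured spectral data and deflating pair, arXiv:2003.03150.

[5] R. Belotti, H. Ouyang, D. Richiedei, A new method of passive modifications for partial frequency assignment of general structures, Mech. Syst. Signal Process. 99 (2018) 586–599.

[6] N. W. Hagood, A. von Flotow, Damping of structural vibrations with piezoelectric materials and passive electrical networks, J. Sound Vib. 146 (1991) 243–268.

[7] P. Bisegna, G. Caruso, F. Maceri, On the choice of the shunt circuit for single-mode vibration damping of piezoactuated structures, in: Mechanical Modelling and Computational Issues in Civil Engineering, Springer, 2005.

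[8] T. Asami, Optimal design of double-mass dynamic vibration absorbers arranged in series or in parallel, J. Vib. Acoust. 139 (2017) 011015.

[9] P. G. Maghami, S. Gupta, Design of constant gain dissipative controllers for eigensystem assignment in passive systems, NASA Technical Reports Server, document 20040110249.

[10] G. Raze, J. Dietrich, B. Lossouarn, G. Kerschen, Modal-based synthesis of passive electrical networks for multimodal piezoelectric damping, arXiv:2011.13321.

[11] R. M. Fano, Theoretical limitations on the broadband matching of arbitrary impedances, J. Franklin Inst. 249 (1950) 57–83, 139–154.

[12] D. C. Youla, A new theory of broad-band matching, IEEE Trans. Circuit Theory 11 (1964) 30–50.

[13] A. Martínez-Finkelshtein, B. Simanek, B. Simon, Poncelet's theorem, paraorthogonal polynomials and the numerical range of compressed multiplication operators, arXiv:1810.13357.

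[14] L. de Branges, Hilbert Spaces of Entire Functions, Prentice-Hall, 1968.

[15] L. Fejér, Über trigonometrische Polynome, J. Reine Angew. Math. 146 (1916) 53–82.

[16] B. D. O. Anderson, S. Vongpanitlerd, Network Analysis and Synthesis, Prentice-Hall, 1973.

[17] T. Kailath, Linear Systems, Prentice-Hall, 1980.

[18] Y. C. Eldar, G. D. Forney, On quantum detection and the square-root measurement, IEEE Trans. Inform. Theory 47 (2001) 858–872.
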